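\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\hy}{\hat{y}}

\title{Entropic GANs meet a Tangent Line:\\ A Direct Proof of the Likelihood Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Adversarial Networks (GANs) are trained by matching distributions, while Variational AutoEncoders (VAEs) are trained by raising a lower bound on the likelihood. Balaji, Hassani, Chellappa and Feizi connected the two by showing that the objective of an entropic GAN also gives such a bound. Their proof and later ones pass through conditional distributions of the latent variable, or quote a duality formula for entropic optimal transport. In this work, we prove the theorem with one application of $\log t\le t-1$ and one iterated integral. The same computation covers Shannon, relative and differential entropy, with explicit constants and the case of equality. We also show that the two-point case of the theorem implies $\log t\le t-1$, so our one tool is no stronger than the result.
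\end{abstract}

\section{Introduction}

GANs \citep{goodfellow} and VAEs \citep{kingma} both learn a generator $G$ that turns a latent variable $X$ into a synthetic sample $\hY=G(X)$. A VAE comes with a likelihood for the data $Y$, and a GAN does not. \citet{balaji} supplied one for GANs based on optimal transport with a loss $\ell$ and an entropy penalty of weight $\lambda$ \citep{cuturi}. Their main theorem says that, under the model $f_{Y|X=x}(y)=C\exp(-\ell(y,G(x))/\lambda)$,
\begin{equation}\label{eq:informal}
\underbrace{\EE[\log f_Y(Y)]}_{\text{mean log-likelihood}}\ \ge\ -\frac1\lambda\underbrace{\Big\{\EE[\ell(Y,\hY)]-\lambda H(\PP_{Y,\hY})\Big\}}_{\text{entropic GAN objective}}+\text{constants}.
\end{equation}

We begin with finite samples, where the whole proof is one line. Section~\ref{sec:main} has the general statement. Let $(p_{ij})$ couple the uniform distributions on $m$ data points $y_i$ and $m'$ generated points $\hy_j$. Put $k_{ij}=C\exp(-\ell(y_i,\hy_j)/\lambda)$, so that $y_i$ has likelihood $f_i=\frac1{m'}\sum_jk_{ij}$. Since $\log t\le t-1$,
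\begin{equation}\label{eq:oneline}
\boxed{\ \sum_{i,j}p_{ij}\log\frac{k_{ij}}{mm'f_i\,p_{ij}}\ \le\ \sum_{i,j}\Big(\frac{k_{ij}}{mm'f_i}-p_{ij}\Big)\ =\ 1-1\ =\ 0,\ }
\end{equation}
where terms with $p_{ij}=0$ count as zero on the left. The left side equals
\[
\log C-\tfrac1\lambda\EE[\ell(Y,\hY)]-\log(mm')-\EE[\log f_Y(Y)]+H(\PP_{Y,\hY}).
\]
This proves \eqref{eq:informal} with the constant $\log C-\log(mm')$. For a Gaussian latent variable, or any other, the sums become integrals.

In summary, this paper provides:
\begin{itemize}
\item A proof of \eqref{eq:informal} for every generator, coupling, data law and latent law, with no auxiliary lemma (Theorem~\ref{thm:main}). It also yields the bound for a single test sample (Corollary~\ref{cor:latent}).
\item The constants for each meaning of $H$ (Corollary~\ref{cor:const}), and examples showing that they are sharp and when they must depend on the generator (Section~\ref{sec:tight}).
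\end{itemize}

\subsection{Related Work}

\citet[Appendix A]{balaji} expand $\log f_Y$ by Bayes' rule, average over a conditional law of $X$, and discard its divergence from the posterior. They then apply the chain rule for entropy, and pass from $X$ to $\hY$ by data processing. We work with $\hY$ from the start and never condition on $Y$. The posterior, the chain rule and data processing all drop out.

Independently, \citet{rigollet} obtained the relative-entropy form of the bound within the proof of their Theorem~1, by applying the Gibbs variational principle at each data point. \citet{vayer} give an exposition of this route for finite mixtures. \citet[Proposition 1]{mena20} prove the bound for general latent variable models. They disintegrate the coupling and invoke the variational formula of \citet{neal}. These arguments first identify the likelihood with the optimum of a relaxed transport problem. Ours involves no optimization problem.

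The shortest derivation we know, and the closest to ours, is that of \citet[Section 2]{mena26}. For finite mixtures, he sets $\omega=0$ in the semi-dual formula for the entropic transport cost,
\[
S_c(P,Q)=\sup_\omega\Big\{\int\omega\,dP-\int\log\Big(\int e^{\omega(x)-c(x,y)}\,dP(x)\Big)dQ(y)\Big\}.
\]
The ``$\ge$'' half of this quoted formula is, for each $\omega$, the likelihood bound itself for the cost $c-\omega$. A self-contained version must therefore still prove the bound. Our computation can be read as a direct check at his potential, after which the dual problem is not needed. Table~\ref{tab:compare} compares the arguments.

The relative-entropy form is also known as the unnormalized Barber--Agakov bound on mutual information \citep{barber,poole}, derived there from a divergence between conditional laws. \citet{poole} also use the fact that a normalized kernel has mean one, which is the cancellation in \eqref{eq:oneline}. Applying $\log t\le t-1$ to a ratio of densities is the textbook proof of Gibbs' inequality. It also gives the classical lower bounds on rate--distortion functions \citep{gallager,berger}, whose relation to entropic transport is described by \citet{yang}. We claim neither the inequality nor this device as new. Our point is that a single use of the device proves the entire theorem. The earlier proofs are not long, and the saving is in their steps and prerequisites.

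\begin{table}[t]
\centering\small
\caption{What each proof of the bound uses, beyond basic integration.}\label{tab:compare}
\begin{tabular}{ll}
\toprule
Proof & Ingredients\\
\midrule
\citet{balaji} & Bayes' rule, $\mathrm{KL}\ge0$, chain rule, data processing\\
\citet{rigollet} & conditional laws, Gibbs variational principle\\
\citet{poole} & conditional densities, Barber--Agakov bound\\
\citet{mena20} & disintegration, Neal--Hinton variational formula\\
\citet{mena26} & semi-dual formula, which contains the bound\\
This paper & $\log t\le t-1$\\
\bottomrule
\end{tabular}
\end{table}

\section{A Direct Bound for Entropic GANs}\label{sec:main}

Let $\PP_Y$ be any data distribution on $\RR^d$, let $X$ be a latent variable in $\RR^r$ with any law, and let $G:\RR^r\to\RR^d$ be measurable. Write $\PP_{\hY}$ for the law of $G(X)$. A coupling $\PP_{Y,\hY}$ is a joint law with marginals $\PP_Y$ and $\PP_{\hY}$. The entropic GAN minimizes $\EE[\ell(Y,\hY)]-\lambda H(\PP_{Y,\hY})$ over generators and couplings, where $\lambda>0$.

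An entropy depends on a reference measure. We fix $\sigma$-finite measures $\alpha,\beta$ on $\RR^d$, and let $a$, $b$ and $p$ be the densities of $\PP_Y$, $\PP_{\hY}$ and $\PP_{Y,\hY}$ with respect to $\alpha$, $\beta$ and $\alpha\times\beta$. Then
\[
H(\PP_Y)=-\EE[\log a(Y)],\qquad H(\PP_{\hY})=-\EE[\log b(\hY)],\qquad H(\PP_{Y,\hY})=-\EE[\log p(Y,\hY)].
\]
Counting measures on countable supports give \emph{Shannon} entropy, and Lebesgue measure gives \emph{differential} entropy. The choice $\alpha=\PP_Y$, $\beta=\PP_{\hY}$ is always available and gives the \emph{relative} form $H(\PP_{Y,\hY})=-\mathrm{KL}(\PP_{Y,\hY}\|\PP_Y\times\PP_{\hY})$. A coupling with no density has entropy $-\infty$ by convention, and for it there is nothing to prove. All bounds below are asserted whenever both sides are defined in $[-\infty,\infty]$.

\begin{theorem}\label{thm:main}
Let $\ell(y,\hy)=h(y-\hy)$, where $h:\RR^d\to\RR$ is measurable and $C^{-1}:=\int e^{-h(u)/\lambda}du$ is finite. Put $k(y,\hy):=Ce^{-\ell(y,\hy)/\lambda}$ and consider the model $f_{Y|X=x}(y)=k(y,G(x))$, whose likelihood is
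\begin{equation}\label{eq:f}
f_Y(y)=\EE[k(y,G(X))]=\int k(y,\hy)\,b(\hy)\,\beta(d\hy).
\end{equation}
Then, for every generator and every coupling,
\begin{equation}\label{eq:main}
\EE[\log f_Y(Y)]\ \ge\ -\frac1\lambda\Big\{\EE[\ell(Y,\hY)]-\lambda H(\PP_{Y,\hY})\Big\}+\underbrace{\log C-H(\PP_Y)-H(\PP_{\hY})}_{\text{constants}}.
\end{equation}
When both sides are finite, they are equal if and only if $p(y,\hy)=a(y)b(\hy)k(y,\hy)/f_Y(y)$ almost everywhere.
\end{theorem}

Appendix~\ref{app:main} contains the proof, which is \eqref{eq:oneline} written with integrals. Shift invariance serves only to make $k(\cdot,\hy)$ a probability density with the same $C$ for all $\hy$.

This is Theorem~1 of \citet{balaji} with the constants written out. Those authors also count the marginal entropies as constants, in their Section~3 and Appendix~C. For training, one wants a constant that does not involve $G$. The next corollary gives one for the relative form, whose dual they train, and for the Shannon form on samples, in which they define the problem.

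\begin{corollary}\label{cor:const}
Inequality \eqref{eq:informal} holds with the following constants.
\begin{enumerate}
\item[(a)] In the relative form, for any data law and any latent law, the constant is $\log C$.
\item[(b)] In the Shannon form, if the data and latent laws are the empirical laws of $y_1,\dots,y_m$ and $x_1,\dots,x_{m'}$, the constant is $\log C-\log(mm')$.
\item[(c)] In (b), fix $G$ and the data, draw the $x_j$ from the standard normal law, and let the coupling depend measurably on the draws. The same constant works for the likelihood $f_Y$ of the \emph{normal} latent law, with the objective averaged over the draws.
\end{enumerate}
For $\ell(y,\hy)=\|y-\hy\|^2/2$, we have $\log C=-\frac d2\log(2\pi\lambda)$.
\end{corollary}

Thus minimizing the entropic GAN objective maximizes a lower bound on the mean log-likelihood. The averaging in (c) is the idea behind the importance weighted bound of \citet{burda}.

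Our computation can also be done in the latent space, where it bounds the likelihood of a new sample.

\begin{corollary}\label{cor:latent}
Let $X$ have the standard normal density $f_X$. Let $(Y,Z)$ have first marginal $\PP_Y$ and any density $p$ with respect to the product of $\alpha$ and Lebesgue measure on $\RR^r$. Then
\begin{equation}\label{eq:latent}
\begin{split}
\EE[\log f_Y(Y)]\ \ge\ &-\frac1\lambda\Big\{\EE[\ell(Y,G(Z))]-\lambda H(\PP_{Y,Z})\Big\}-\frac12\EE\|Z\|^2\\
&+\log C-H(\PP_Y)-\frac r2\log 2\pi .
\end{split}
\end{equation}
When both sides are finite, they are equal if and only if $p(y,z)=a(y)f_X(z)k(y,G(z))/f_Y(y)$ almost everywhere.
\end{corollary}

Taking $\alpha=\PP_Y$ to be the point mass at a test sample gives Corollary~2 of \citet{balaji}, with equality exactly when $Z$ follows the posterior. Taking $Z$ normal and $\alpha$ the counting measure on $m$ equally weighted data points gives their intermediate bound in terms of $H(\PP_{Y,X})$, with constant $\log C-\log m-\frac r2\log(2\pi e)$. Both corollaries are proved in Appendix~\ref{app:cor}.

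\section{The Bound in the Dual Formulation}\label{sec:dual}

In practice, the generator of an entropic GAN is often trained against two discriminators that maximize
\[
J(D_1,D_2)=\EE[D_1(Y)]-\EE[D_2(\hY)]-\lambda\,\EE_{\PP_Y\times\PP_{\hY}}\Big[e^{(D_1(Y)-D_2(\hY)-\ell(Y,\hY))/\lambda}\Big].
\]
The bound for this objective needs no duality theorem either. Let $\PP_Y$ be empirical and $\ell\ge0$. Following the choice of \citet{mena26}, take $D_2=0$ and $D_1=-\lambda\log(f_Y/C)$. The exponential becomes $k(Y,\hY)/f_Y(Y)$, whose mean under $\PP_Y\times\PP_{\hY}$ is one by \eqref{eq:f}. Hence
\[
\EE[\log f_Y(Y)]=-\frac1\lambda J(D_1,0)+\log C-1\ \ge\ -\frac1\lambda\sup J+\log C-1,
\]
where the supremum is over any class of discriminators containing this pair.

\section{Tightness Results}\label{sec:tight}

The examples in this section test the statement and the method. None is used in the proofs.

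\subsection{Sharpness of the Constants}

A constant generator gives equality in Corollary~\ref{cor:const}(a). For (b), let $h$ be continuous, take the product coupling, and let $m$ distinct data points and $m'$ distinct generated points all tend to the origin. Then $H(\PP_{Y,\hY})=\log(mm')$, and both sides tend to $\log C-h(0)/\lambda$. So neither constant can be increased.

The averaging in (c) cannot be dropped. Take $m=m'=r=d=1$, $y_1=0$, the quadratic loss and $G(x)=s(x-x_1)$. The objective at the draw $x_1$ is zero for every $s$, while $f_Y(0)\to0$ as $s\to\infty$.

\subsection{Differential Entropy}

With differential entropy, the term $H(\PP_{\hY})$ in \eqref{eq:main} cannot in general be replaced by a number independent of $G$. Take $r=d=2$, a single data point at the origin, $\ell(y,\hy)=\|y-\hy\|_2$ and a standard normal $X$. With $\Phi$ the normal distribution function and $R>0$, let
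\[
G(u,v)=\sqrt{R^2+(2R+1)\Phi(u)}\ \big(\cos2\pi\Phi(v),\ \sin2\pi\Phi(v)\big).
\]
Then $\hY$ is uniform on the annulus $R\le\|\hy\|\le R+1$. With $\alpha$ the point mass and $\beta$ Lebesgue measure,
\[
\log f_Y(0)\le\log C-R/\lambda,\qquad \EE[\ell(Y,\hY)]\le R+1,\qquad H(\PP_{Y,\hY})=\log\big(\pi(2R+1)\big).
\]
A constant valid in \eqref{eq:informal} is therefore at most $\log C+1/\lambda-\log(\pi(2R+1))$, which tends to $-\infty$ with $R$.

These examples settle the status of the value $\log C-\log m-(r+\log2\pi)/2$ given in Appendix~A of \citet{balaji}. In the relative form it is valid, because it is smaller than our constant $\log C$. In the Shannon form it fails for large $m'$. In the differential form it fails for large $R$, as does the data processing step $H(\PP_{X,Y})\ge H(\PP_{G(X),Y})$.

\subsection{Two-point Distributions}

Finally, the theorem implies the inequality from which we derive it. Let $\PP_Y$ and $\PP_{\hY}$ be uniform on $\{0,1\}$, with $\ell(y,\hy)=(y-\hy)^2/2$. Given $t>0$ and a small $\varepsilon>0$, choose $\lambda$ so that $e^{-1/(2\lambda)}=t\varepsilon/(1-t\varepsilon)$. Let the coupling give mass $(1-\varepsilon)/2$ to each diagonal point and $\varepsilon/2$ to each of the other two. The theorem says that the left side of \eqref{eq:oneline} is nonpositive, which here reads
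\[
\varepsilon\log t+(1-\varepsilon)\log\frac{1-t\varepsilon}{1-\varepsilon}\le0.
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\log t\le t-1$.

\section{Conclusion}

The likelihood bound for entropic GANs follows from the definition of the likelihood and the tangent line to the logarithm at $1$. The argument is the same for discrete and continuous variables, and for a data set or a single test sample. It needs no posterior, variational principle or duality theorem.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $(Y,\hY)$ follow the coupling, and set
\[
W:=\frac{a(Y)\,b(\hY)\,k(Y,\hY)}{p(Y,\hY)}.
\]
Each factor is almost surely positive and finite. By the definitions of $k$ and $H$, the right side of \eqref{eq:main} is $\EE[\log W]$. Integrating first in $\hy$ (the integrand is nonnegative) and using \eqref{eq:f},
\begin{equation}\label{eq:mass}
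\EE\Big[\frac{W}{f_Y(Y)}\Big]=\iint_{\{p>0\}}a(y)\,\frac{k(y,\hy)\,b(\hy)}{f_Y(y)}\,\beta(d\hy)\,\alpha(dy)\ \le\ \int a(y)\,\alpha(dy)=1.
\end{equation}
The inequality $\log t\le t-1$ at $t=W/f_Y(Y)$ reads
\begin{equation}\label{eq:tangent}
\log f_Y(Y)\ \ge\ \log W+\Big(1-\frac{W}{f_Y(Y)}\Big).
\end{equation}
Here $f_Y>0$ because $k>0$, and both displays remain true where $f_Y=\infty$, with $1/\infty=0$. By \eqref{eq:mass}, the bracket in \eqref{eq:tangent} is integrable with nonnegative mean. Taking expectations gives \eqref{eq:main}.

Suppose both sides are finite. Since $\log t<t-1$ for $t\ne1$, they are equal exactly when $W=f_Y(Y)$ almost surely, that is, when $p=abk/f_Y$ almost everywhere on $\{p>0\}$. As $p$ has integral one and $abk/f_Y$ has integral at most one, the two then agree almost everywhere. \qed

\section{Proofs of the Corollaries}\label{app:cor}

\paragraph{Corollary~\ref{cor:const}.}
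In (a) we have $a=b=1$, so the marginal entropies vanish. In (b) we have $a(Y)\ge1/m$ and $b(\hY)\ge1/m'$, so $H(\PP_Y)+H(\PP_{\hY})\le\log(mm')$.

In (c), form $W$ from the empirical $a$, $b$ and $p$, and let $f_Y$ be the likelihood for the normal latent law. For fixed draws, the double integral in \eqref{eq:mass} is at most
\[
\frac1{mm'}\sum_{i,j}\frac{k(y_i,G(x_j))}{f_Y(y_i)}.
\]
Each summand has mean at most one, because $f_Y(y_i)=\EE[k(y_i,G(x_j))]$. So $\EE[W/f_Y(Y)]\le1$ when the expectation includes the draws. Take this expectation in \eqref{eq:tangent}, and bound the marginal entropies as in (b). The value of $C$ for the quadratic loss is the Gaussian integral. \qed

\paragraph{Corollary~\ref{cor:latent}.}
Set $W:=a(Y)f_X(Z)k(Y,G(Z))/p(Y,Z)$. Since $\log f_X(z)=-\|z\|^2/2-\frac r2\log2\pi$, the right side of \eqref{eq:latent} is $\EE[\log W]$. Since $\int k(y,G(z))f_X(z)\,dz=f_Y(y)$, we get $\EE[W/f_Y(Y)]\le1$ as in \eqref{eq:mass}. The bound and its equality case follow from \eqref{eq:tangent} as in Appendix~\ref{app:main}. \qed

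\end{document}
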